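\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{\bf A Short Convergence Proof for\\ Adaptive Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main convergence theorem of Deng, Kamani and Mahdavi bounds the error of the personalized models of adaptive personalized federated learning (\texttt{APFL}) on smooth strongly convex losses. We give a short, self-contained proof based on one inequality for a stochastic gradient step and two changes of variables. With full participation we obtain the theorem as stated, and remove its non-vanishing residual error. With client sampling, we show that the printed statement is false in two respects: a heterogeneity term is missing, and the learning rate is too small for rarely selected clients. The same proof gives the corrected statement for every sampling ratio.
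\end{abstract}

\section{Introduction}

Federated learning trains a shared model on data that stay with the clients \citep{mcmahan}. When the clients hold very different data, the shared model can serve some of them poorly. The \texttt{APFL} method of \citet{dkm} therefore gives each client a convex combination of the shared model and a private one.

The result which those authors single out as their most important is their Theorem~3, a convergence rate for this combination. It is the subject of the present paper; we do not revisit their generalization bound or their nonconvex results. The original proof follows the mixed model directly. That model is driven by the gradients of all participating clients, so the proof has to compare local with global gradients, control the drift between clients by an imported lemma, and absorb the resulting terms by keeping the mixing weight close to one.

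We instead follow the private model mixed with the \emph{optimal} global model. This sequence performs stochastic gradient descent (SGD) on the client's own loss, with gradients queried at slightly wrong points. After a deterministic shift, each client's copy of the global model is a sequence of the same kind. One elementary lemma handles both, and no gradient comparison or drift lemma is needed.

If all $n$ clients participate, this proves the original theorem and more. If $K<n$ clients are sampled, the printed theorem cannot be proved, because it is false. First, its residual error must include a term $\zeta/K$, which does appear in Corollary~1 and Lemma~5 of \citet{dkm}. Second, it fails when $32\alpha_i^2K/n<3$, where $\alpha_i$ is the mixing weight. With the missing term restored, we prove it for the unchanged algorithm whenever $32\alpha_i^2K/n>3$, and for all remaining $K$ after rescaling the learning rates.

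\paragraph{Organization.} Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:conv} states the results. Section~\ref{sec:disc} explains why the corrections are needed, and Section~\ref{sec:concl} concludes. The appendices contain the proofs.

\section{Related Work}\label{sec:related}

We know of no proof of the theorem other than the original one. The following lines of work are the closest.

\paragraph{Personalized models:} For the regularized method Ditto, \citet{ditto} observe that the global model evolves independently of the personalized ones, and transfer its rate to them. We use the same strategy. They also note, referring to \citet{dkm}, that unconstrained interpolation can reduce to local minimization. \citet{huang} likewise analyze a personal component against the limit of the global model. \citet{hanzely} treat the \texttt{APFL} objective with the optimal global model known, and a relaxed joint objective, using other algorithms and no client sampling.

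\paragraph{Local SGD:} The usual analysis couples a recursion for the averaged model with a bound on client drift \citep{stich,woodworth}. We keep the quadratic weights of \citet{stich}, but replace the drift bound by a shift along the local gradient at the global optimum. This shift is adapted from the moving limit points that \citet{mkr20,mkr22} use for random reshuffling and its federated version. That client sampling adds a slowly decaying heterogeneity term is known for FedAvg \citep{scaffold}.

\paragraph{Perturbed gradients:} Our one-step lemma is of a standard type. It combines the usual estimate for smooth SGD at the next iterate \citep{lan} with the three-point inequality behind the perturbed strong convexity lemma of \citet{scaffold}. Dividing a learning rate by the participation probability is also a standard device.

\section{Optimization Method}\label{sec:method}

Client $j\in[n]$ has a loss $f_j:\mathbb{R}^d\to\mathbb{R}$, and $F=\frac1n\sum_jf_j$ has minimizer $w^*$. We fix one client $i$, with minimizer $v_i^*$, minimum $f_i^*$ and mixing weight $\alpha_i\in(0,1]$, and write
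\[
\alpha=\alpha_i,\qquad \beta=1-\alpha_i,\qquad q=K/n,\qquad \chi=\mathbf 1[K<n].
\]

\paragraph{Local Descent \texttt{APFL}.} The times $t=1,2,\dots$ are divided into rounds of $\tau$ steps, and the initial models $w^{(1)},v_j^{(1)}$ are deterministic. At the first time $s$ of a round, the server draws a uniform $K$-subset of clients, independently of the past. We call this set $U_t$ for every $t$ in the round. Each selected client $j$ sets $w_j^{(s)}=w^{(s)}$ and, for $s\le t<s+\tau$, performs
\begin{align*}
w_j^{(t+1)}&=w_j^{(t)}-\eta_t\nabla f_j(w_j^{(t)};\xi_j^t),\\
v_j^{(t+1)}&=v_j^{(t)}-\lambda\eta_t\alpha_j\nabla f_j\big(\alpha_jv_j^{(t)}+(1-\alpha_j)w_j^{(t)};\xi_j^t\big).
\end{align*}
The other clients leave $v_j$ unchanged. The next server model $w^{(s+\tau)}$ is the average of the $K$ final values of $w_j$. With $w^{(t)}=\frac1K\sum_{j\in U_t}w_j^{(t)}$, the output is
\[
\hat v_i=\frac1{S_T}\sum_{t=1}^Tp_t\big(\alpha v_i^{(t)}+\beta w^{(t)}\big),\qquad p_t=(t+a)^2,\qquad S_T=\sum_{t=1}^Tp_t .
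\]
For $\mu$ and $\kappa$ as in Assumption~\ref{as:1} below, the parameters are
\[
\eta_t=\frac{16}{\mu(t+a)},\qquad a=\lambda\max\{128\kappa,\tau\},\qquad\lambda\ge1 .
\]
The choice $\lambda=1$ is the algorithm analyzed by \citet{dkm}. We allow $\lambda>1$ to repair the range in which their theorem fails.

\section{Convergence Analysis}\label{sec:conv}

We work with the original measures of heterogeneity and the original assumptions.

\begin{definition}[Heterogeneity]
Let $\zeta_j=\sup_w\|\nabla F(w)-\nabla f_j(w)\|^2$, $\zeta=\sum_j\zeta_j$, $\bar\zeta=\zeta/n$ and $\Delta_i=\|v_i^*-w^*\|^2$.
\end{definition}

\begin{assumption}[Smoothness and Strong Convexity]\label{as:1}
Every $f_j$ is $L$-smooth and $\mu$-strongly convex. We put $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:2}
Given the past and the current set $U_t$, each stochastic gradient is unbiased and has variance at most $\sigma^2$.
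\end{assumption}

\subsection{The original statement}

Let $b=\min\{q,\frac12\}$. Theorem~3 of \citet{dkm} asserts that if $\lambda=1$ and
\begin{equation}\label{eq:alpha}
\alpha\ge\max\Big\{1-\frac1{4\sqrt6\,\kappa},\ 1-\frac1{4\sqrt6\,\kappa\sqrt\mu}\Big\},
\end{equation}
then the following holds with $Z=\zeta_i$:
\begin{equation}\label{eq:dkm}
\begin{aligned}
\E f_i(\hat v_i)-f_i^*={}&O\Big(\frac{\mu}{bT^3}\Big)+\alpha^2O\Big(\frac{\sigma^2}{\mu bT}\Big)+\beta^2O\Big(\frac{Z}{\mu b}+\frac{\kappa L\Delta_i}{b}\Big)\\
&+\beta^2O\Big(\frac{\kappa L\ln T}{bT^3}+\frac{\kappa^2\sigma^2}{\mu bKT}\Big)\\
&+\beta^2O\Big(\frac{\kappa^2\tau(\sigma^2+\tau(\zeta_i+\zeta/K))+\kappa^4\tau(\sigma^2+2\tau\zeta/K)}{\mu bT^2}\Big).
\end{aligned}
\end{equation}
The third term, which does not decay with $T$, is the \emph{residual error}. The two terms with denominator $T^3$ hide coefficients that depend on the problem but not on $T$. In the original proof these are $a^3$ times squared initial distances.

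\subsection{Strongly convex loss}

\paragraph{Technical ideas.} The proof uses two substitutions. The first is
\[
z_t=\alpha v_i^{(t)}+\beta w^* .
\]
This sequence moves only along gradients of $f_i$, queried at distance $\beta\|w_i^{(t)}-w^*\|$ from $z_t$. The second is
\[
u_j^{(t)}=w_j^{(t)}+h_t\nabla f_j(w^*),\qquad h_{t+1}=h_t+\eta_t\ \text{ within a round}.
\]
This sequence moves along gradients of $f_j-\langle\nabla f_j(w^*),\cdot\rangle$. All these tilted losses have the same minimizer $w^*$, so clients never have to be compared with each other.

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on the number $\theta$ in Theorem~\ref{thm:local}. In Theorem~\ref{thm:global} the constant is absolute. Put $D_w=\|w^{(1)}-w^*\|^2$ and $D_i=\|z_1-v_i^*\|^2$.

\begin{theorem}[Global model]\label{thm:global}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for every $t\ge1$,
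\[
\E\|w^{(t)}-w^*\|^2+\E\big[\|w_i^{(t)}-w^*\|^2\,\big|\,i\in U_t\big]\lesssim W_t,
\]
where
\[
W_t=\frac{a^4D_w}{(t+a)^4}+\frac{\eta_t(\sigma^2+\chi\tau\bar\zeta)}{\mu}+\tau^2\eta_t^2(\zeta_i+\kappa\bar\zeta).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:global}. \end{proof}

\begin{theorem}[Personalized model]\label{thm:local}
Under Assumptions~\ref{as:1} and~\ref{as:2}, suppose that $32\lambda\alpha^2q\,(1-3\theta)\ge3$ for some $\theta\in(0,\frac13)$. Then for every $T\ge1$,
\[
\E f_i(\hat v_i)-f_i^*\lesssim\frac{\mu C_i}{T^3}+\frac{\lambda\alpha^2\sigma^2}{\mu T}
+\beta^2\kappa^2\Big(\frac{\mu a^3D_w}{T^3}+\frac{\sigma^2+\chi\tau\bar\zeta}{\mu T}+\frac{\tau^2(\zeta_i+\kappa\bar\zeta)}{\mu T^2}\Big),
\]
where $C_i=a^3D_i+\chi\big(\kappa\tau a^2D_i/q+\lambda^3\kappa^2\tau^2\sigma^2/\mu^2\big)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:local}. \end{proof}

The original form of the bound follows by comparing terms.

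\begin{corollary}\label{cor}
Let Assumptions~\ref{as:1} and~\ref{as:2} and condition \eqref{eq:alpha} hold, and let $T\ge2$.
\begin{enumerate}
\item[(a)] If $K=n$ and $\lambda=1$, then \eqref{eq:dkm} holds, even with the residual error deleted.
\item[(b)] If $32\alpha^2q>3$ and $\lambda=1$, then \eqref{eq:dkm} holds with $Z=\zeta_i+\zeta/K$. This includes every $q\ge\frac18$.
\item[(c)] If $q<\frac18$ and $\lambda=1/(8q)$, then \eqref{eq:dkm} holds with $Z=\zeta_i+\zeta/K$.
\end{enumerate}
Whenever $\lambda q\ge\frac18$, one can take $\theta=\frac1{48}$.
\end{corollary}
\begin{proof}
Condition \eqref{eq:alpha} gives $\alpha^2\ge\frac45$ and $\beta^2\kappa^2\le\frac1{96}$. Hence $\theta=\frac1{48}$ is admissible when $\lambda q\ge\frac18$, and Theorem~\ref{thm:local} applies in each case. Now use
\[
1\le\lambda\le1/b,\qquad \beta^2\kappa^2\sigma^2\le\alpha^2\sigma^2,\qquad \kappa^2\mu=\kappa L,\qquad \kappa^3\bar\zeta\le\kappa^4\zeta/K .
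\]
Only the term containing $\chi\tau\bar\zeta$ remains. It vanishes if $K=n$. Otherwise we use
\[
\frac{\kappa^2\tau\bar\zeta}{T}\le\frac\zeta K\Big(1+\frac{\kappa^4\tau^2}{T^2}\Big).\qedhere
\]
\end{proof}

Three comments complete the comparison.
\begin{itemize}
\item In (b) and (c), the printed value $Z=\zeta_i$ is valid as soon as $T\zeta_i\ge\kappa^2\tau\bar\zeta$.
\item Theorem~\ref{thm:global} has no factor $1/K$ in front of $\sigma^2$. None is needed for \eqref{eq:dkm}, since under \eqref{eq:alpha} the client's own noise term dominates.
\item For $K=n$ the hidden coefficients are of the same order as in the original proof. For $K<n$, the coefficient $C_i$ has two further summands, which we discuss next.
\end{itemize}

\section{Discussion and Extensions}\label{sec:disc}

\paragraph{Idle rounds.} The original proof treats the event $i\in U_t$ as independent of the current iterate. This is justified only at the first step of a round. The further summands of $C_i$ arise from accounting for the dependence, and the one containing $\sigma^2$ can be omitted when $T\ge\lambda\kappa\tau$. Some enlargement of $a^3D_i$ is unavoidable. For $\alpha=1$, $\sigma=0$, $q=\frac12$ and $T=\tau=a$, the client is idle throughout with probability $\frac12$, so its expected error can be of order $LD_i$ rather than $\mu D_i$.

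\paragraph{Why the corrections are needed.} Both failures already occur for one-dimensional quadratics with exact gradients.

\begin{proposition}\label{prop}
Let $\lambda=\tau=\mu=L=1$ and $\sigma=0$.
\begin{enumerate}
\item[(a)] If \eqref{eq:alpha} holds and $32\alpha^2q<3$, there is an instance with $\zeta=\Delta_i=0$ and expected error $\Omega(T^{-32\alpha^2q})$. Here \eqref{eq:dkm} would give $O(T^{-3}\ln T)$.
\item[(b)] For $n=3$, $K=1$ and $\alpha=\frac9{10}$, there is an instance with $\zeta_i=\Delta_i=0$ and expected error $\Omega(1/T)$. Here \eqref{eq:dkm} with $Z=\zeta_i$ would give $O(T^{-2})$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\paragraph{Weaker hypotheses.} Our proofs use $\zeta_j$ only as a bound on $\|\nabla f_j(w^*)\|^2$. Theorem~\ref{thm:local} also does not require \eqref{eq:alpha}. For $K=n$ and $\lambda=1$ it shows that the expected error tends to zero for every $\alpha>\sqrt{3/32}$, whatever the condition number.

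\section{Conclusion and Future Work}\label{sec:concl}

After a change of variables, both updates of Local Descent \texttt{APFL} are SGD steps with a perturbed query point. This gives a short proof of the convergence theorem, with the corrections that client sampling requires. We have not determined the rate of the unscaled algorithm in the boundary case $32\alpha^2q=3$. Like the original theorem, our analysis keeps the mixing weights fixed, and it would be interesting to extend it to adaptive weights.

\begin{thebibliography}{99}
\bibitem[Deng et~al.(2020)]{dkm} Y.~Deng, M.~M.~Kamani and M.~Mahdavi. Adaptive personalized federated learning. arXiv:2003.13461, 2020.
\bibitem[Hanzely et~al.(2023)]{hanzely} F.~Hanzely, B.~Zhao and M.~Kolar. Personalized federated learning: A unified framework and universal optimization techniques. \emph{TMLR}, 2023. arXiv:2102.09743.
\bibitem[Huang et~al.(2023)]{huang} T.~Huang, L.~Shen, Y.~Sun, W.~Lin and D.~Tao. Fusion of global and local knowledge for personalized federated learning. arXiv:2302.11051, 2023.
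\bibitem[Karimireddy et~al.(2020)]{scaffold} S.~P.~Karimireddy, S.~Kale, M.~Mohri, S.~J.~Reddi, S.~U.~Stich and A.~T.~Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020. arXiv:1910.06378.
\bibitem[Lan(2012)]{lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133:365--397, 2012.
\bibitem[Li et~al.(2021)]{ditto} T.~Li, S.~Hu, A.~Beirami and V.~Smith. Ditto: Fair and robust federated learning through personalization. \emph{ICML}, 2021. arXiv:2012.04221.
\bibitem[McMahan et~al.(2017)]{mcmahan} H.~B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem[Mishchenko et~al.(2020)]{mkr20} K.~Mishchenko, A.~Khaled and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. \emph{NeurIPS}, 2020.
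\bibitem[Mishchenko et~al.(2022)]{mkr22} K.~Mishchenko, A.~Khaled and P.~Richt\'arik. Proximal and federated random reshuffling. \emph{ICML}, 2022. arXiv:2102.06704.
\bibitem[Stich(2019)]{stich} S.~U.~Stich. Local SGD converges fast and communicates little. \emph{ICLR}, 2019.
\bibitem[Woodworth et~al.(2020)]{woodworth} B.~Woodworth, K.~K.~Patel and N.~Srebro. Minibatch vs local SGD for heterogeneous distributed learning. \emph{NeurIPS}, 2020. arXiv:2006.04735.
\end{thebibliography}

\appendix

\section{Proof of Convergence}

In this appendix $O(\cdot)$, like $\lesssim$, hides only constants depending on $\theta$. The choice of $a$ gives $\lambda\eta_t\le1/(8L)$ and $\lambda\tau\eta_t\le16/\mu$. Also, $t+a$ at most doubles in $\tau$ steps, so $\eta_t$ and $W_t$ change by bounded factors over such a period.

\subsection{A Useful Lemma}

\begin{lemma}[One perturbed step]\label{lem}
Let $f$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$. Put
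\[
\Psi(x)=2(f(x)-f^*)+\mu\|x-x^*\|^2,\quad\text{so that}\quad 2\mu\|x-x^*\|^2\le\Psi(x)\le2L\|x-x^*\|^2 .
\]
Fix points $x,y$ and numbers $0<\gamma\le1/(2L)$ and $0<\theta<1$. Let $x^+=x-\gamma g$, where $g$ has mean $\nabla f(y)$ and variance at most $\sigma^2$. Then, with $\varepsilon=L\|x-y\|^2+\gamma\sigma^2$,
\begin{align}
\E\|x^+-x^*\|^2+(1-\theta)\gamma\,\E\Psi(x^+)&\le\|x-x^*\|^2+6\gamma\varepsilon/\theta,\label{eq:step}\\
\E\Psi(x^+)&\le\Psi(x)+7L\gamma\varepsilon/\theta.\label{eq:desc}
\end{align}
\end{lemma}

\begin{proof}
We have
\begin{align*}
\|x^+-x^*\|^2&=\|x-x^*\|^2-\|x^+-x\|^2-2\gamma\langle g,x^+-x^*\rangle,\\
\E\langle g,x^+-x^*\rangle&\ge\E\langle\nabla f(y),x^+-x^*\rangle-\gamma\sigma^2,\\
\langle\nabla f(y),x^+-x^*\rangle&\ge f(x^+)-f^*+\tfrac\mu2\|y-x^*\|^2-\tfrac L2\|x^+-y\|^2 .
\end{align*}
The last line combines smoothness and strong convexity, both at $y$. Substitute these into one another, and use
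\[
\gamma L\|x^+-y\|^2\le\|x^+-x\|^2+2\gamma L\|x-y\|^2,\qquad
\|y-x^*\|^2\ge(1-\theta)\|x-x^*\|^2-\|x-y\|^2/\theta .
\]
With $\rho=(1-\theta)\gamma\mu\le1$, the result is
\[
\E\big[\|x^+-x^*\|^2+2\gamma(f(x^+)-f^*)\big]\le(1-\rho)\|x-x^*\|^2+3\gamma\varepsilon/\theta .
\]
Multiplying by $1+\rho$ gives \eqref{eq:step}. Next, by smoothness and $\gamma L\le1$,
\begin{align*}
2\E f(x^+)-2f(x)&\le-2\gamma\langle\nabla f(x),\nabla f(y)\rangle+L\gamma^2\big(\|\nabla f(y)\|^2+\sigma^2\big)\\
&\le\gamma\|\nabla f(x)-\nabla f(y)\|^2+L\gamma^2\sigma^2\le L\gamma\varepsilon .
\end{align*}
Adding $\mu$ times \eqref{eq:step} gives \eqref{eq:desc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

Let $g_j=\nabla f_j(w^*)$, so that $\sum_jg_j=0$ and $\|g_j\|^2\le\zeta_j$. In a round starting at time $s$, define $h_s,\dots,h_{s+\tau}$ by $h_{t+1}=h_t+\eta_t$, with
\[
h_s=0\ \text{ if }K=n,\qquad h_{s+\tau}=0\ \text{ if }K<n .
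\]
Then $|h_t|\le\tau\eta_s\le2\tau\eta_t$. Within the round, $u_j^{(t)}=w_j^{(t)}+h_tg_j$ satisfies
\[
u_j^{(t+1)}=u_j^{(t)}-\eta_t\big(\nabla f_j(w_j^{(t)};\xi_j^t)-g_j\big).
\]
This is a step of Lemma~\ref{lem} for $f_j-\langle g_j,\cdot\rangle$, whose minimizer is $w^*$, with $x-y=h_tg_j$. Put $M_t=\E\frac1K\sum_{j}\|u_j^{(t)}-w^*\|^2$, the sum being over the clients of the round. Inequality \eqref{eq:step} with $\theta=\frac12$ gives
\[
(1+\mu\eta_t)M_{t+1}\le M_t+O\big(L\tau^2\eta_t^3\bar\zeta+\eta_t^2\sigma^2\big).
\]

At the end of a round, the average of the $u_j$ is the new server model, because either $\sum_{j\in U_s}g_j=0$ or $h_{s+\tau}=0$. By Jensen's inequality, $\E\|w^{(s+\tau)}-w^*\|^2$ is at most the final value of $M$. At the start of a round, $U_s$ is independent of $w^{(s)}$ and $\E\sum_{j\in U_s}g_j=0$, so
\[
M_s\le\E\|w^{(s)}-w^*\|^2+\chi\tau^2\eta_s^2\bar\zeta .
\]
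Thus starting a round increases $M$ by at most $\chi\tau^2\eta_s^2\bar\zeta$. Since $(t+1+a)^4\le(1+\mu\eta_t)(t+a)^4$, telescoping yields
\[
(t+a)^4M_t\lesssim a^4D_w+\sum_{k<t}(k+a)^4\big(L\tau^2\eta_k^3\bar\zeta+\eta_k^2\sigma^2\big)+\chi\sum_{\text{round starts }s\le t}(s+a)^4\tau^2\eta_s^2\bar\zeta .
\]
The summands are nondecreasing in their index. The first sum has at most $t+a=16/(\mu\eta_t)$ terms, and the second at most $(t+a)/\tau$. Hence $M_t\lesssim W_t$, and
\[
\E\|w^{(t)}-w^*\|^2\le2M_t+2h_t^2\bar\zeta\lesssim W_t .
\]

Finally, within a round put $m_t=\E[\|w_i^{(t)}-w^*\|^2\mid i\in U_s]$, so that $m_s=\E\|w^{(s)}-w^*\|^2$. An update of $w_i$ is a step of Lemma~\ref{lem} for $f_i-\langle g_i,\cdot\rangle$ with $x=y$, followed by a translation by $-\eta_tg_i$. By \eqref{eq:step} and Young's inequality,
\[
m_{t+1}\le(1+1/\tau)(m_t+12\eta_t^2\sigma^2)+(1+\tau)\eta_t^2\zeta_i .
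\]
After at most $\tau$ steps, $m_t\lesssim m_s+\tau\eta_s^2\sigma^2+\tau^2\eta_s^2\zeta_i\lesssim W_t$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Let $I_t=\mathbf 1[i\in U_t]$ and $\gamma_t=\lambda\alpha^2\eta_t$. The sequence $z_t=\alpha v_i^{(t)}+\beta w^*$ does not move when $I_t=0$. When $I_t=1$,
\[
z_{t+1}=z_t-\gamma_t\nabla f_i\big(z_t+\beta(w_i^{(t)}-w^*);\xi_i^t\big).
\]
Take $f=f_i$ in Lemma~\ref{lem}, and put
\[
r_t=\E\|z_t-v_i^*\|^2,\qquad\psi_t=\E\Psi(z_t),\qquad\varepsilon_t=\beta^2LW_t+\gamma_t\sigma^2 .
\]
Inequality \eqref{eq:step} and Theorem~\ref{thm:global} give
\begin{equation}\label{eq:rec}
(1-\theta)\gamma_t\,\E[I_t\Psi(z_{t+1})]\le r_t-r_{t+1}+O(q\gamma_t\varepsilon_t).
\end{equation}

We sum with the weights $\pi_t=(t+A)^2$, where $A=a+3\tau/(\theta q)$. Since $\lambda q\ge\frac3{32}$ and $a\ge\lambda\tau$, we have $A\lesssim a$, and so $p_t\le\pi_t\lesssim p_t$. Define
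\[
P=\sum_{t=1}^T\pi_t\psi_t,\qquad Q=\sum_{t=2}^T\pi_t\,\E[I_{t-1}\Psi(z_t)] .
\]
As $A\ge a+1$, the numbers $c_t=\pi_{t+1}/\gamma_t$ satisfy
\[
c_t-c_{t-1}\le\frac{3\mu\pi_t}{16\lambda\alpha^2}\le2(1-3\theta)q\mu\pi_t,\qquad c_0\lesssim q\mu a^3 .
\]
Multiply \eqref{eq:rec} by $c_t$, sum by parts over $1\le t<T$, and use $2\mu r_t\le\psi_t$. This gives
\begin{equation}\label{eq:upper}
(1-\theta)Q\le(1-3\theta)qP+q\,O\Big(\mu a^3D_i+\sum_{t=1}^Tp_t\varepsilon_t\Big).
\end{equation}
We now bound $Q$ from below.

\paragraph{Without sampling.} If $K=n$, then $Q=P-\pi_1\psi_1$, and $\pi_1\psi_1\lesssim a^2LD_i\le\mu a^3D_i$.

\paragraph{With sampling.} Let $s$ be the first time of the round containing $t-1$, and let $t'=\max\{t-\tau,1\}\le s$. If $I_{t-1}=0$ then $z_t=z_s$, and $z_s$ is independent of $I_{t-1}$. Moreover, \eqref{eq:desc} and Theorem~\ref{thm:global} give $\psi_{k+1}\le\psi_k+O(qL\gamma_k\varepsilon_k)$ for every $k$. Therefore
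\[
\E[I_{t-1}\Psi(z_t)]=\psi_t-(1-q)\psi_s\ge\psi_t-(1-q)\psi_{t'}-O(qL\tau\gamma_t\varepsilon_t).
\]
The choice of $A$ ensures $\pi_{k+\tau}\le(1+\theta q)\pi_k$, so $\sum_{t=2}^T\pi_t\psi_{t'}\le(1+\theta q)P+\tau\pi_\tau\psi_1$. Since $1-(1-q)(1+\theta q)\ge(1-\theta)q$, we obtain
\[
Q\ge(1-\theta)qP-O\Big(\tau a^2LD_i+q\sum_{t=1}^Tp_tL\tau\gamma_t\varepsilon_t\Big).
\]

\paragraph{Conclusion.} Insert either bound into \eqref{eq:upper}. As $(1-\theta)^2-(1-3\theta)\ge\theta$, we find
\begin{equation}\label{eq:P}
P\lesssim\mu a^3D_i+\chi\frac{\tau a^2LD_i}{q}+\sum_{t=1}^Tp_t(1+\chi L\tau\gamma_t)\varepsilon_t .
\end{equation}
Smoothness and $\|\nabla f_i(z)\|^2\le2L(f_i(z)-f_i^*)$ give $f_i(x)-f_i^*\le\Psi(z)+L\|x-z\|^2$ for all $x,z$. The output is the weighted average of the points $z_t+\beta(w^{(t)}-w^*)$. By Jensen's inequality, Theorem~\ref{thm:global}, \eqref{eq:P} and $L\tau\gamma_t\le16\kappa$,
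\begin{align*}
S_T\big(\E f_i(\hat v_i)-f_i^*\big)&\lesssim P+\beta^2L\sum_{t=1}^Tp_tW_t\\
&\lesssim\mu a^3D_i+\chi\frac{\tau a^2LD_i}{q}+\sum_{t=1}^Tp_t\big(\beta^2\kappa^2\mu W_t+\gamma_t\sigma^2+\chi L\tau\gamma_t^2\sigma^2\big).
\end{align*}
Now $S_T\ge T(T+a)^2/3$. Hence the $p_t$-weighted averages of $(t+a)^{-1}$, $(t+a)^{-2}$ and $a^4(t+a)^{-4}$ are at most $3/T$, $3/T^2$ and $3a^3/T^3$. This puts every term in the stated form except the last, whose average is at most a constant times
\[
\chi\,\frac{\lambda\alpha^2\sigma^2}{\mu T}\cdot\frac{\lambda\kappa\tau}{T}\le\frac{\lambda\alpha^2\sigma^2}{\mu T}+\chi\,\frac{\lambda^3\kappa^2\tau^2\sigma^2}{\mu T^3}.
\]
The theorem follows. \qed

\section{Proof of Proposition~\ref{prop}}\label{app:lower}

This appendix is not used in the convergence proof. Here $a=128$ and $\eta_t=16/(t+128)$.

\paragraph{Part (a).} Let $f_j(x)=x^2/2$ for all $j$, with $w^{(1)}=0$ and $v_i^{(1)}=1$. Then $w^{(t)}=0$ for all $t$, and
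\[
\E v_i^{(t)}=\prod_{k=1}^{t-1}\Big(1-\frac{16\alpha^2q}{k+128}\Big)=\Theta\big(t^{-16\alpha^2q}\big).
\]
This sequence decreases, so $\E\hat v_i\ge\alpha\E v_i^{(T)}$. Hence $\E f_i(\hat v_i)\ge\frac12(\E\hat v_i)^2=\Omega(T^{-32\alpha^2q})$.

\paragraph{Part (b).} Let the three losses be $x^2/2$, $(x-1)^2/2$ and $(x+1)^2/2$. Take $i=1$ and start all models at $0$. Then $\zeta_1=\Delta_1=0$, and \eqref{eq:alpha} holds. Let $e_t$ be the minimizer of the client selected at time $t$. The $e_t$ are independent and uniform on $\{-1,0,1\}$. With $x_t=\alpha v_1^{(t)}+\beta w^{(t)}$,
\[
w^{(t+1)}=(1-\eta_t)w^{(t)}+\eta_te_t,\qquad
x_{t+1}=\big(1-\alpha^2\eta_t\mathbf 1[e_t=0]\big)x_t+\beta\big(w^{(t+1)}-w^{(t)}\big).
\]
Fix an integer $s\in[0.99T,\,0.995T]$, and put $B_t=\E[w^{(t)}e_s]$ and $X_t=\E[x_te_s]$. Both vanish for $t\le s$. Further, $B_{s+1}=\frac23\eta_s$ and $X_{s+1}=\beta B_{s+1}$, while for $t>s$,
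\[
B_{t+1}=(1-\eta_t)B_t,\qquad X_{t+1}=(1-\alpha^2\eta_t/3)X_t-\beta\eta_tB_t .
\]
By induction, $0\le B_t\le B_{s+1}$ and $X_t\le X_{s+1}$, so $X_{t+1}\ge X_t-2\eta_tX_{s+1}$. Since $\sum_{s<t\le T}\eta_t\le\frac{16}{99}<\frac14$, it follows that $X_t\ge\beta\eta_s/3$ for $s<t\le T$. These times carry at least a fraction $0.005$ of the weight $S_T$. Thus $\E[\hat v_1e_s]=\Omega(1/T)$, uniformly over $\Omega(T)$ values of $s$. The $e_s$ are orthogonal with $\E e_s^2=\frac23$, so Bessel's inequality gives
\[
\E f_1(\hat v_1)-f_1^*=\tfrac12\E\hat v_1^2\ge\tfrac34\sum_s\big(\E[\hat v_1e_s]\big)^2=\Omega(1/T).
\]
This completes the proof. \qed

\end{document}
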